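\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[british]{babel}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remarks}[theorem]{Remarks}

\begin{document}
\title{Rank Uncertainty Principles and Sharp Support Conditions for STFT Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

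\begin{abstract}
Whether a window does STFT phase retrieval in $\C^d$ is decided by the support of its ambiguity function. Bartusel proved that it is enough for this support to contain a cross covering about eight ninths of the time-frequency plane, or three quarters if $d$ is prime.
We show that $4d-4$ explicit entries suffice in prime dimensions, which is optimal among symmetric sampling sets up to an additive term $2\log_2d$. The main tool is an extension of Tao's uncertainty principle from support sizes to ranks. We also find the exact width that the cross must have for a set of dimensions of density $\log 2$, and the exact threshold for strong two-window phase retrieval in all dimensions.
Finally, for every $d\geq5$ we construct windows that do phase retrieval although their ambiguity function has at least $d^2/4-1$ zeros, and we prove that more than $d^2/2$ zeros rule out phase retrieval when $d$ is prime.
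\end{abstract}

\section{Introduction}

Let $g\in\C^d$ be a known window. Phase retrieval for the short-time Fourier transform (STFT) asks whether every signal $f\in\C^d$ is determined, up to a global phase, by the moduli of
\begin{equation*}
V_gf(k,l)=\sum_{j=0}^{d-1}f_j\overline{g_{j-k}}\,e^{-2\pi\ii jl/d}\qquad(k,l\in\Z_d).
\end{equation*}
These moduli carry the same information as the samples of the ambiguity function $V_ff$ on $\supp(V_gg)$. The answer is therefore positive if $V_gg$ has no zeros \cite{BF}, and one would like to know how much of this hypothesis is needed.

The closest earlier work is that of Bartusel \cite{Bar}. By \cite[Corollaries 3.1 and 3.2]{Bar}, every signal is determined by the samples of its ambiguity function on the cross
\begin{equation*}
\Omega_m:=\left(\{-m,\dots,m\}\times\Z_d\right)\cup\left(\Z_d\times\{-m,\dots,m\}\right)
\end{equation*}
if $m>\frac{d-1}{3}$, or if $d$ is prime and $m>\frac{d-1}{4}$. Thus about $\frac89d^2$, respectively $\frac34d^2$, nonzero entries of $V_gg$ guarantee phase retrieval. The single-window examples given there have at most $16$ zeros. The construction of windows with large holes and a sharp bound for the number of samples are left as open problems.

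If the shape of the sampling set is free, a theorem of Liu on low-rank matrix recovery \cite{Liu} implies that $O(d\log^6d)$ random samples suffice. If arbitrary measurements are allowed, $4d-4$ are sufficient \cite{BH,CEHV} and $4d-O(\log d)$ are necessary \cite{HMW}. The constructions with $4d-4$ measurements do not apply here, since we have to choose among $d^2$ fixed operators. Among more recent papers, \cite{DJLT} treats holes in the ambiguity support in the continuous setting, and \cite{Li} constructs finite windows with quantitatively nonvanishing ambiguity function.\\

Our main goal is to reach the count $4d-4$ with ambiguity samples in prime dimensions. The argument of \cite{Bar} applies an uncertainty principle to the signal $f$. We apply one to the matrix $ff^*-hh^*$ formed from two signals with the same samples, with the rank taking over the role of the support size.

\subsection{Structure of the paper}

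Section \ref{sec:tw} deals with the two-window result on which \cite{Bar} is based. We show that $m>\frac d4$ is the exact threshold in every dimension (Theorem \ref{thm:tw}). This confirms the conjecture in \cite[Remarks 2.7]{Bar} that $m>\frac{d-1}3$ can be improved.

Section \ref{sec:ow} contains the main results, which rest on a rank uncertainty principle (Theorem \ref{thm:rank}). Let $m(d)$ be the least $m\geq0$ such that the samples on $\Omega_m$ determine every signal, and let $P(d)$ be the largest prime factor of $d$. We prove
\begin{equation*}
m(d)\leq\min\left\{\left\lfloor\sqrt{d/2}\right\rfloor,\ d/P(d)\right\},
\end{equation*}
with equality if $P(d)\geq\sqrt{2d}$ or $d=2n^2$ (Theorem \ref{thm:width}). For prime $d$, the condition $m>\frac{d-1}4$ thus becomes $m\geq1$. In fact any two vertical and any two horizontal lines suffice in this case, a total of $4d-4$ points. We also obtain $O(d)$ samples for squarefree $d$ with boundedly many prime factors, and $d(\log d)^{\log2+o(1)}$ samples for almost all $d$ (Theorem \ref{thm:count}).

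Section \ref{sec:zeros} asks how many zeros a window can actually have. We construct windows with $\supp(V_gg)=\Omega_m$ for the whole range $\frac{d-1}3<m<\frac{d-1}2$ of \cite{Bar}, and windows that do phase retrieval with at least $\frac{d^2}4-1$ zeros (Examples \ref{ex:windows}). For prime $d$, we prove that an STFT with more than $\frac{d^2}2$ zeros vanishes on an entire line (Theorem \ref{thm:line}). This determines the largest number of zeros compatible with phase retrieval up to a factor of two (Corollary \ref{cor:zeros}).

\subsection{Notation}

Throughout, $d\geq2$, $\Z_d:=\Z/d\Z$ and $\zeta:=e^{2\pi\ii/d}$, and $\T$ is the unit circle. Vectors in $\C^d$ are indexed by $\Z_d$, and an \emph{interval} is a nonempty set of cyclically consecutive residues. The Fourier transform and the time-frequency shifts are
\begin{equation*}
\hat f_l:=\sum_{j\in\Z_d}f_j\zeta^{-jl},\qquad(\pi(k,l)f)_j:=\zeta^{jl}f_{j-k},
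\end{equation*}
so that $V_gf(\lambda)=\langle f,\pi(\lambda)g\rangle$ for $\lambda\in\Z_d^2$. We write $\pi_d$ when the dimension matters. The sets $\{k\}\times\Z_d$ are \emph{vertical lines}, the sets $\Z_d\times\{l\}$ are \emph{horizontal lines}, and $\Sigma_m:=\{-m,\dots,m\}\times\Z_d$. A set $\Omega\subseteq\Z_d^2$ is \emph{symmetric} if $\Omega=-\Omega$.

If $d=ab$ with coprime factors, choose $c,c'\in\Z$ with $\frac1d=\frac ca+\frac{c'}b$. The Chinese remainder theorem gives $\C^d=\C^a\otimes\C^b$ and $\pi_d(k,l)=\pi_a(k,cl)\otimes\pi_b(k,c'l)$. Accordingly, we identify $\Z_d^2$ with $\Z_a^2\times\Z_b^2$ through $(k,l)\mapsto((k,cl),(k,c'l))$. The case $a=1$ is allowed.

\section{Strong two-window STFT phase retrieval}\label{sec:tw}

In this section, we find the exact range of the two-window method. We first fix the terminology, mostly following \cite{Bar}.

\begin{definition}
Let $g,g_1,g_2\in\C^d$ and $\Omega\subseteq\Z_d^2$.
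\begin{enumerate}[label=\alph*)]
\item A signal $f$ is \emph{phase retrievable} w.r.t.\ $g$ if $|V_gh|=|V_gf|$ implies $h\in\T f$. If this holds for all $f$, then $g$ \emph{does phase retrieval}.
\item The pair $(g_1,g_2)$ \emph{does strong two-window phase retrieval} if each signal is phase retrievable w.r.t.\ $g_1$ or w.r.t.\ $g_2$.
\item $\Omega$ is a \emph{uniqueness set} if, for all $f,h\in\C^d$, the equality $V_ff|_\Omega=V_hh|_\Omega$ implies $h\in\T f$.
\end{enumerate}
\end{definition}

The following facts are standard; see \cite[Section 2]{Bar} for the first three. The last one follows from the definition of the STFT and part \ref{it:dual}.

\begin{lemma}\label{lm:basic}
Let $f,g,h\in\C^d$.
\begin{enumerate}[label=\alph*)]
\item $|V_gf|=|V_gh|$ holds if and only if $V_ff=V_hh$ on $\supp(V_gg)$. Hence $g$ does phase retrieval if and only if $\supp(V_gg)$ is a uniqueness set.
\item $\supp(V_gg)$ is symmetric.
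\item\label{it:dual} $|V_{\hat g}\hat f(k,l)|=d\,|V_gf(-l,k)|$ for all $k,l\in\Z_d$.
\item\label{it:supp} $\supp(V_gf)\subseteq(\supp f-\supp g)\times(\supp\hat f-\supp\hat g)$.
\end{enumerate}
\end{lemma}

For $m\geq1$, call $f$ \emph{$m$-separated} if $\Z_d$ splits into four consecutive intervals $I_1,J_1,I_2,J_2$ with $|J_1|,|J_2|\geq m$ such that $\supp f$ meets both $I_1$ and $I_2$ and avoids $J_1\cup J_2$. Knowing $V_ff$ on $\Sigma_m$ means knowing the products $f_j\overline{f_{j-k}}$ for $|k|\leq m$. These determine $f$ up to a global phase exactly when $f$ is not $m$-separated (see \cite[Theorem 2.4]{Bar}, which goes back to \cite{AW,Bar23}).

We therefore need an uncertainty principle for pairs of intervals. For a single interval $I$, counting the roots of a polynomial gives
\begin{equation}\label{eq:one}
\emptyset\neq\supp f\subseteq I\quad\Longrightarrow\quad\hat f\text{ has at most }|I|-1\text{ zeros}.
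\end{equation}
For two intervals we use a folded Wronskian, a device known from coding theory \cite{GK}.

\begin{lemma}\label{lm:two}
Let $I_1,I_2$ be disjoint intervals, and let $J_1,J_2$ be disjoint intervals. If $f\neq0$ is supported in $I_1\cup I_2$ and $\hat f$ vanishes on $J_1\cup J_2$, then $|J_1|+|J_2|\leq|I_1|+|I_2|$.
\end{lemma}

\begin{proof}
After a translation, $I_1$ and $I_2$ are intervals of integers in $\{0,\dots,d-1\}$. Put $F_i(z):=\sum_{j\in I_i}f_jz^j$. By \eqref{eq:one}, we may assume that $F_1,F_2\neq0$. Their degrees $n_1,n_2$ are distinct modulo $d$. In
\begin{equation*}
W(z):=F_1(z)F_2(\zeta^{-1}z)-F_1(\zeta^{-1}z)F_2(z),
\end{equation*}
the coefficient of $z^{n_1+n_2}$ is a nonzero multiple of $\zeta^{-n_2}-\zeta^{-n_1}$, so $W\neq0$. The exponents occurring in $W$ lie among $|I_1|+|I_2|-1$ consecutive integers. Hence $W$ has at most $|I_1|+|I_2|-2$ nonzero roots.

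If $\hat f_l=\hat f_{l+1}=0$, then $F_2=-F_1$ at both $\zeta^{-l}$ and $\zeta^{-l-1}$, and so $W(\zeta^{-l})=0$. There are at least $|J_1|+|J_2|-2$ such $l$.
\end{proof}

\begin{theorem}\label{thm:tw}
Let $m\geq1$ and $g\in\C^d$.
\begin{enumerate}[label=\alph*)]
\item If $m>\frac d4$ and $\Sigma_m\subseteq\supp(V_gg)$, then $(g,\hat g)$ does strong two-window phase retrieval.
\item If $m\leq\frac d4$ and $\supp(V_gg)\subseteq\Sigma_m$, then it does not.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lm:basic} \ref{it:dual}, the pair fails exactly when there is a signal $f$ such that neither $f$ nor $\hat f$ is phase retrievable w.r.t.\ $g$.

a) Such $f$ and $\hat f$ would both be $m$-separated. Lemma \ref{lm:two} would then give $2m\leq d-2m$.

b) We may increase $m$ to $\lfloor d/4\rfloor$, and we have to find $f$ such that $f$ and $\hat f$ are $m$-separated.
Let $m\geq2$. The even signals form a space of dimension $\lfloor d/2\rfloor+1>2m$, which the Fourier transform preserves. So there is an even $f\neq0$ such that $f$ and $\hat f$ vanish on $J:=\{2,\dots,m+1\}$, and hence on $-J$. The complement of $J\cup(-J)$ consists of two intervals of lengths $3$ and $d-2m-3$, both between $1$ and $2m$. By \eqref{eq:one}, neither $f$ nor $\hat f$ is supported in just one of them.

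If $m=1$, then $4\leq d\leq7$. For $d\in\{4,6\}$, take the indicator function of $2\Z_d$. For prime $d$, any two sets whose sizes add up to at least $d+1$ are the supports of some $f$ and $\hat f$ \cite[Theorem 1.1]{Tao}. For $d\in\{5,7\}$, we can thus take both supports to be $\Z_d\setminus\{\pm1\}$.
\end{proof}

\section{Single-window STFT phase retrieval}\label{sec:ow}

By Theorem \ref{thm:tw}, reconstructing from one arm of the cross at a time cannot work for $m\leq\frac d4$. To use both arms together, we pass from signals to matrices. The \emph{spreading function} of $H\in\C^{d\times d}$ is
\begin{equation*}
\eta_H(k,l):=\tr\left(H\pi(k,l)^*\right)=\sum_{j\in\Z_d}H_{j,j-k}\zeta^{-jl}.
\end{equation*}
We have $H=\frac1d\sum_\lambda\eta_H(\lambda)\pi(\lambda)$ and $\eta_{fg^*}=V_gf$.

\begin{definition}
A set $\Omega\subseteq\Z_d^2$ \emph{detects rank $r$} if $H=0$ is the only matrix with $\rank H\leq r$ and $\eta_H|_\Omega=0$.
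\end{definition}

Taking $H=ff^*-hh^*$ shows that every set which detects rank two is a uniqueness set. The next lemma links the rank to the spreading function.

\begin{lemma}\label{lm:hankel}
For every $H\in\C^{d\times d}$, there is a matrix $\mathcal M_H$, indexed by $\Z_d^2\times\Z_d^2$ and of rank at most $d\cdot\rank H$, whose $(\lambda,\mu)$ entry is a $d$-th root of unity times $\eta_H(\lambda+\mu)$.
\end{lemma}

\begin{proof}
Put $\mathcal M_H(\lambda,\mu):=\tr(\pi(\lambda)^*H\pi(\mu)^*)$. The entries have the stated form because $\pi(\lambda)\pi(\mu)$ is a power of $\zeta$ times $\pi(\lambda+\mu)$. Row $\lambda$ depends linearly on $\pi(\lambda)^*H$, and $\{AH\mid A\in\C^{d\times d}\}$ has dimension $d\cdot\rank H$.
\end{proof}

A first uncertainty principle follows by the triangularity argument behind the footprint bound of coding theory \cite{GH}.

\begin{lemma}\label{lm:foot}
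Let $H\neq0$. If $\eta_H$ vanishes on $n_1$ consecutive vertical lines and on $n_2$ consecutive horizontal lines, then $d\cdot\rank H\geq(n_1+1)(n_2+1)$.
\end{lemma}

\begin{proof}
Multiplying $H$ by a time-frequency shift, we may assume that the lines are those with $0\leq k<n_1$ and $0\leq l<n_2$. Let $\lambda_0=(k_0,l_0)$ be the lexicographically least point of $\N_0^2$ with $\eta_H(\lambda_0)\neq0$. Then $n_1\leq k_0<d$ and $n_2\leq l_0<d$. For $\lambda,\mu\in\{0,\dots,k_0\}\times\{0,\dots,l_0\}$, the entry $\mathcal M_H(\lambda,\lambda_0-\mu)$ is zero if $\lambda$ precedes $\mu$, and nonzero if $\lambda=\mu$. So $\mathcal M_H$ has an invertible triangular submatrix of size $(k_0+1)(l_0+1)$.
\end{proof}

Much more is true when $d$ has a large prime factor $p$. As in Frenkel's proof of Chebotar\"ev's theorem \cite{Fre}, we will reduce to characteristic $p$. Fix a field isomorphism $\C\cong\overline{\mathbb Q}_p$. It equips $\C$ with a valuation $v$, whose valuation ring $\mathcal O=\{x\mid v(x)\geq0\}$ has residue field $\K=\overline{\F}_p$. We will use three facts about the reduction map $\mathcal O\to\K$. All roots of unity lie in $\mathcal O$, and the $p$-th ones reduce to $1$. A nonzero complex matrix can be rescaled to have entries in $\mathcal O$ and nonzero reduction. Finally, reduction does not increase the rank.

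The following theorem is our main tool. For prime $d$ we have $a=1$, and there is only one fibre, namely $\Omega$ itself.

\begin{theorem}\label{thm:rank}
Let $d=ap$, where $p$ is a prime not dividing $a$, and let $1\leq r\leq p$. Let $\Omega\subseteq\Z_a^2\times\Z_p^2$. Suppose that each fibre $\{\lambda\in\Z_p^2\mid(u,\lambda)\in\Omega\}$, $u\in\Z_a^2$, contains $r$ full vertical lines and at least $r$ points of every vertical line. Then $\Omega$ detects rank $r$.
\end{theorem}

\begin{proof}
Suppose that $H\neq0$, $\rank H\leq r$ and $\eta_H|_\Omega=0$. Rescale $H$ to have entries in $\mathcal O$ and nonzero reduction. View $H$ as a $p\times p$ array of blocks $H_{x,y}\in\mathcal O^{a\times a}$, and define $H^u\in\mathcal O^{p\times p}$ by $H^u_{x,y}:=\tr(H_{x,y}\pi_a(u)^*)$. Then
\begin{equation}\label{eq:blocks}
\eta_{H^u}(\lambda)=\eta_H(u,\lambda)\qquad\text{and}\qquad aH_{x,y}=\sum_{u\in\Z_a^2}H^u_{x,y}\pi_a(u).
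\end{equation}

\emph{Step 1: the rank condition.} There is a unique polynomial
\begin{equation*}
\Phi(x,y)=\sum_{0\leq\alpha,\beta<p}C_{\alpha\beta}x^\alpha y^\beta,\qquad C_{\alpha\beta}\in\K^{a\times a},
\end{equation*}
whose value at $(x,y)\in\F_p^2$ is the reduction of $H_{x,y}$. The block matrix $(C_{\alpha\beta})$ arises from the reduction of $H$ by multiplication with invertible block Vandermonde matrices, so its rank is at most $r$. Let $n$ be the total degree of $\Phi$. Pick a nonzero entry in each nonzero block with $\alpha+\beta=n$. Since $C_{\alpha\beta}=0$ for $\alpha+\beta>n$, these entries form the diagonal of a triangular submatrix. Hence there are at most $r$ such blocks.

As $a$ is invertible in $\K$, the second identity in \eqref{eq:blocks} shows that, for some $u$, the scalar polynomial $\varphi$ interpolating the reduction of $H^u$ also has degree $n$. Each coefficient of $\varphi$ is a linear function of the corresponding $C_{\alpha\beta}$. Thus the homogeneous part $\varphi_n$ of degree $n$ is nonzero and has at most $r$ terms.

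\emph{Step 2: the vanishing conditions.} For $k\in\F_p$, the values $\eta_{H^u}(k,\cdot)$ are the values of $Q_k(z):=\sum_{x=0}^{p-1}H^u_{x,x-k}z^x$ at the $p$-th roots of unity. The full lines in the fibre therefore give
\begin{equation}\label{eq:full}
\varphi(x,x-k)=0\quad\text{for all }x\in\F_p\text{ and for $r$ values of }k.
\end{equation}
For arbitrary $k$, the polynomial $Q_k$ vanishes at $r$ distinct $p$-th roots of unity. It is divisible in $\mathcal O[z]$ by the monic polynomial with these roots, so its reduction is divisible by $(z-1)^r$. Applying $(z\frac{\mathrm d}{\mathrm dz})^i$ at $z=1$ gives
\begin{equation}\label{eq:mom}
\sum_{x\in\F_p}\varphi(x,x-k)\,x^i=0\qquad(k\in\F_p,\ 0\leq i<r).
\end{equation}
We will deduce $\varphi_n=0$ from the following consequence of Lagrange interpolation.
\begin{itemize}
\item[$(*)$] If $c\colon\F_p\to\K$ has at most $s$ nonzero values and $\sum_tc_tq(t)=0$ for all polynomials $q$ of degree less than $s$, then $c=0$.
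\end{itemize}

\emph{Step 3: the case $n<p$.} Here $\varphi(x,x-k)$ has degree less than $p$, so \eqref{eq:full} is a polynomial identity. Thus $\varphi$ is divisible by $r$ distinct factors $x-y-k$, and $(x-y)^r$ divides $\varphi_n$. Then $\varphi_n(x,1)=\sum_{t=0}^nc_tx^t$ has a root of multiplicity at least $r$ at $1$, which gives $\sum_tc_tt^i=0$ for $0\leq i<r$. By $(*)$, $\varphi_n=0$, a contradiction.

\emph{Step 4: the case $n\geq p$.} Put $N:=2p-2-n\in\{0,\dots,p-2\}$ and write
\begin{equation*}
\varphi_n=\sum_{t=0}^Nc_t\,x^{p-1-N+t}y^{p-1-t}.
\end{equation*}
At most $s:=\min\{r,N+1\}$ of the $c_t$ are nonzero. Let $0\leq i<s$. Multiplying \eqref{eq:mom} by $k^{N-i}$ and summing over $k$ gives
\begin{equation*}
\sum_{x,y\in\F_p}\varphi(x,y)\,x^i(x-y)^{N-i}=0.
\end{equation*}
The summand has total degree $2p-2$. The power sum $\sum_{x\in\F_p}x^\alpha$ is $0$ for $0\leq\alpha<p-1$ and $-1$ for $\alpha=p-1$. So the double sum equals the coefficient of $x^{p-1}y^{p-1}$ in the summand, that is,
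$\sum_t(-1)^t\binom{N-i}{t}c_t=0$.
Multiplying by $\binom Ni$ and using $\binom Ni\binom{N-i}t=\binom Nt\binom{N-t}i$, we obtain
\begin{equation*}
\sum_{t=0}^N(-1)^t\binom Ntc_t\cdot\binom{N-t}{i}=0\qquad(0\leq i<s).
\end{equation*}
Now $t\mapsto\binom{N-t}i$ is a polynomial of degree exactly $i$, and $\binom Nt\neq0$ in $\K$ because $N<p$. By $(*)$, we again get $\varphi_n=0$.
\end{proof}

\begin{corollary}\label{cor:prime}
Let $d$ be prime, and let $K,L\subseteq\Z_d$ be arbitrary sets with $|K|=|L|=r\geq1$. Then $(K\times\Z_d)\cup(\Z_d\times L)$ detects rank $r$. In particular, a window does phase retrieval as soon as its ambiguity function is nonzero at the $4d-4$ points of two vertical and two horizontal lines.
\end{corollary}

\begin{remarks}\mbox{}
\begin{enumerate}[label=\arabic*)]
\item Equivalently, if $d$ is prime, $H\neq0$ and $\supp(\eta_H)\subseteq A\times B$, then
\begin{equation*}
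\rank H+\max\{|A|,|B|\}\geq d+1.
\end{equation*}
For $H=\operatorname{diag}(f)$, this is Tao's inequality $|\supp f|+|\supp\hat f|\geq d+1$ \cite{Tao}.
\item The set in Corollary \ref{cor:prime} has $r(2d-r)$ points. This is the dimension of the cone of matrices of rank at most $r$, so no smaller family of linear functionals of any kind detects rank $r$. Other families of this size are classical, see \cite{Roth,DMR}. The idea of bounding the rank by the entries on an extreme diagonal, used in Step 1, comes from those constructions.
\end{enumerate}
\end{remarks}

We can now estimate $m(d)$, the least $m\geq0$ for which $\Omega_m$ is a uniqueness set.

\begin{theorem}\label{thm:width}
For every $d\geq2$,
\begin{equation*}
\max_{ab=d}\ \min\left\{a,\left\lfloor\frac b2\right\rfloor\right\}\ \leq\ m(d)\ \leq\ \min\left\{\left\lfloor\sqrt{\frac d2}\right\rfloor,\frac d{P(d)}\right\}.
\end{equation*}
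Hence every window with $\Omega_m\subseteq\supp(V_gg)$ does phase retrieval if $m$ is at least the right-hand side. Moreover, $m(2n^2)=n$ for all $n\in\N$, and
\begin{equation*}
m(d)=\frac d{P(d)}\qquad\text{whenever }P(d)\geq\sqrt{2d}.
\end{equation*}
In particular, $m(d)=1$ for every prime $d$.
\end{theorem}

\begin{proof}
If $m=\lfloor\sqrt{d/2}\rfloor$, then $(2m+2)^2>2d$. So either $\Omega_m=\Z_d^2$, or $\Omega_m$ detects rank two by Lemma \ref{lm:foot} with $n_1=n_2=2m+1$.

Next, write $d=ap$ with $p=P(d)$. If $p$ divides $a$, then $a\geq\sqrt d$, and $m(d)\leq a$ is already proved. Otherwise, each residue class modulo $a$ has two representatives in $\{-a,\dots,a-1\}$. They differ by $a$, so they are distinct modulo $p$. Each fibre of $\Omega_a$ therefore contains two vertical and two horizontal lines, and Theorem \ref{thm:rank} gives $m(d)\leq a$.

For the lower bound, let $d=ab$ be any factorization, $c:=\lfloor b/2\rfloor$ and $0\leq m<\min\{a,c\}$. Let $u$ be the indicator function of $a\Z_d$, and put $h_j:=u_j\cos(2\pi cj/d)$. Then $\supp\hat u=b\Z_d$ and $\emptyset\neq\supp\hat h\subseteq\pm c+b\Z_d$. In particular, the signals $f_\pm:=u\pm\ii h$ are linearly independent. By Lemma \ref{lm:basic} \ref{it:supp}, the function
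\begin{equation*}
V_{f_+}f_+-V_{f_-}f_-=2\ii\,(V_uh-V_hu)
\end{equation*}
is supported in $a\Z_d\times(\pm c+b\Z_d)$. It also vanishes for $k=0$, since $u$ and $h$ are real. So it vanishes on $\Omega_m$.

The two bounds agree for $(a,b)=(n,2n)$, and for $(a,b)=(d/P(d),P(d))$ if $b\geq2a$.
\end{proof}

By Dickman's theorem (see \cite{Ten}), the dimensions with $P(d)\geq\sqrt{2d}$ have natural density $\log2\approx0.69$.
The theorem also answers the finite-dimensional question at the end of \cite[Section 2]{Bar}. If $d$ is prime and $\Sigma_1\subseteq\supp(V_gg)$, then $|V_gf|$ and $|V_{\hat g}f|$ together give $V_ff$ on $\Omega_1$, and so they determine every $f$ up to a global phase.\\

We end the section by counting samples. Let $N(d)$ be the least size of a symmetric uniqueness set in $\Z_d^2$.

\begin{theorem}\label{thm:count}\mbox{}
\begin{enumerate}[label=\alph*)]
\item If $d$ is prime, then $4d-4-2\log_2d<N(d)\leq4d-4$. The lower bound holds for all $d$.
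\item Let $d=ap_1\cdots p_t$ with distinct primes $p_1,\dots,p_t$ not dividing $a$. Then $N(d)\leq(t+1)2^{t+1}ad$. In particular, $N(d)\leq d(\log d)^{\log2+o(1)}$ along a set of dimensions of density one.
\end{enumerate}
\end{theorem}

\begin{proof}
a) For the upper bound, take $K=L=\{\pm1\}$ in Corollary \ref{cor:prime}, or all of $\Z_2^2$ if $d=2$. The lower bound is a consequence of a theorem of Heinosaari, Mazzarella and Wolf \cite{HMW}: if the expectation values of $n$ Hermitian matrices determine all unit vectors in $\C^d$ up to phase, then $n>4d-4-2\alpha$, where $\alpha\leq\log_2d$ is the number of ones in the binary expansion of $d-1$. It applies with $n=|\Omega|$, because the span of $\pi(\Omega)$ has a basis of Hermitian matrices when $\Omega$ is symmetric.

b) Call a set $S$ \emph{simple} if the span of $\pi(S)$ is spanned by matrices of rank one. Full planes are simple, and so are products of simple sets. We use the following observation, which is a case of \cite[Theorem 3.2]{DMR}. Here $b$ and $p$ are coprime.
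\begin{itemize}
\item[$(\dagger)$] Let $S\subseteq\Z_b^2$ detect rank $r$, and let $C\subseteq\Z_p^2$ be simple. If $\rank H\leq r$ and $\eta_H$ vanishes on $S\times C$, then it vanishes on $\Z_b^2\times C$. The same holds with the two factors exchanged.
\end{itemize}
Indeed, if $xy^*$ lies in the span of $\pi_p(C)$, then $(I\otimes x^*)H(I\otimes y)$ has rank at most $r$, and its spreading function vanishes on $S$. So this matrix is zero, and $H$ is orthogonal to $\C^{b\times b}\otimes xy^*$.

We construct sets $S_1\subseteq S_2$ such that $S_r$ detects rank $r$ and $S_1$ is simple. We start from $S_1=S_2=\Z_a^2$ and adjoin one prime at a time. Suppose that such sets are given in $\Z_b^2$ and that $p\nmid b$. Let $C_r\subseteq\Z_p^2$ be the set from Corollary \ref{cor:prime} with $K=L=\{0,\dots,r-1\}$. The span of $\pi_p(C_1)$ is the sum of the spaces of diagonal and of circulant matrices, so $C_1$ is simple. Put
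\begin{equation*}
S_1':=S_1\times C_1,\qquad S_2':=(S_2\times C_1)\cup(S_1\times C_2).
\end{equation*}
Then $S_1'$ is simple, and it detects rank one by two applications of $(\dagger)$.

Suppose that $\rank H=2$ and that $\eta_H$ vanishes on $S_2'$. By $(\dagger)$, it vanishes on $\Z_b^2\times C_1$ and on $S_1\times\Z_p^2$. For all matrices $A$ and $B$, the spreading functions of $(A\otimes I)H$ and $(I\otimes B)H$ thus vanish on $S_1'$, so neither product has rank one. View the range of $H$ as a two-dimensional space $U$ of $b\times p$ matrices. After factoring out the common left kernel and the common right kernel of $U$, some nonzero $X\in U$ still has a nontrivial left or right kernel. This is clear if the resulting matrices are not square, and otherwise we take a nontrivial zero of the determinant on $U$. Say that $Xy=0$ while $Uy\neq\{0\}$. Then $Uy$ is one-dimensional, so $(I\otimes B)H$ has rank one for $B^{\mathsf T}=yy^*$. The case of a left kernel is symmetric. This contradiction shows that $S_2'$ detects rank two.

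We have $|S_1'|\leq2p|S_1|$ and $|S_2'|\leq2p(|S_1|+|S_2|)$. After $t$ steps, $|S_2|\leq(t+1)2^tad$, and $S_2\cup(-S_2)$ is the required set.

Finally, let $p_1,\dots,p_t$ be all primes that divide $d$ exactly once. On a set of density one, $t\leq(1+o(1))\log\log d$ by the Hardy--Ramanujan theorem (see \cite{Ten}). Also $a\leq\log\log d$ on a set of density one, because $a$ is squarefull and the reciprocals of the squarefull numbers are summable.
\end{proof}

\section{Windows with many ambiguity zeros}\label{sec:zeros}

A small uniqueness set need not be the support of an ambiguity function. We now study how many zeros can really occur, beginning with a construction. Its building blocks are quotients of cyclic quantum dilogarithms in the sense of \cite{FK}.

For $0\leq s<d$ and $w\in\C$ with $|w|<1$, define $\gamma=\gamma^{s,w}$ by
\begin{equation*}
\gamma_0:=1,\qquad\gamma_j:=c\,\frac{1-w\zeta^{j+s}}{\zeta^j-\overline w}\,\gamma_{j-1}.
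\end{equation*}
Since $|\zeta^j-\overline w|=|1-w\zeta^j|$, the product of the fractions over a period has modulus one. We choose $c\in\T$ such that $\gamma$ is $d$-periodic. Writing $\langle x\rangle\in\{0,\dots,d-1\}$ for the remainder of $x$ modulo $d$, we put
\begin{equation*}
I_s(k):=\{-k-\langle s-k\rangle,\dots,-k+\langle s+k\rangle\}\subseteq\Z_d.
\end{equation*}

\begin{lemma}\label{lm:dilog}
Let $g$ be the pointwise product of $\gamma^{s_1,w_1},\dots,\gamma^{s_n,w_n}$. For almost all $w_1,\dots,w_n$ in the unit disc,
\begin{equation*}
\supp\left(V_gg(k,\cdot)\right)=I_{s_1}(k)+\dots+I_{s_n}(k)\qquad(0\leq k<d).
\end{equation*}
\end{lemma}

\begin{proof}
Consider one factor $\gamma$ and put $z=\zeta^j$. By the recursion, $|\gamma_j|^2$ is a constant multiple of $\prod_{i=1}^s|1-\zeta^iwz|^2$. Multiplying by $\gamma_{j+k}/\gamma_j$ gives
\begin{equation*}
\gamma_{j+k}\overline{\gamma_j}=Cz^{-k}\prod_{i=1}^{s+k}(1-\zeta^iwz)\cdot\frac{\prod_{i=1}^s(1-\zeta^{-i}\overline wz^{-1})}{\prod_{i=1}^k(1-\zeta^{-i}\overline wz^{-1})}
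\end{equation*}
with $C\neq0$ independent of $j$. Any $d$ consecutive factors of the first kind multiply to $1-w^d$, and any $d$ consecutive factors of the second kind multiply to $1-\overline w^d$. Hence
\begin{equation*}
\gamma_{j+k}\overline{\gamma_j}=C'z^{-k}A(wz)B(\overline wz^{-1}),\qquad C'\neq0,
\end{equation*}
where the polynomials $A$ and $B$ are independent of $w$ and have degrees $\langle s+k\rangle$ and $\langle s-k\rangle$. Both are of the form $\prod_{i=0}^{e-1}(1-\varepsilon q^iX)$ with $e<d$, $\varepsilon\in\T$ and $q=\zeta^{\pm1}$. By the $q$-binomial theorem, the coefficient of $X^\alpha$ in such a product has modulus $\prod_{i=1}^\alpha|1-q^{e+1-i}|/|1-q^i|$. This is nonzero for $0\leq\alpha\leq e$.

It follows that $V_gg(k,l)=\zeta^{-kl}\sum_jg_{j+k}\overline{g_j}\zeta^{-jl}$ is a nonzero multiple of a polynomial in $w_1,\overline{w_1},\dots,w_n,\overline{w_n}$. The monomials of this polynomial are exactly the $\prod_\nu w_\nu^{\alpha_\nu}\overline{w_\nu}^{\beta_\nu}$ with
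\begin{equation*}
0\leq\alpha_\nu\leq\langle s_\nu+k\rangle,\qquad0\leq\beta_\nu\leq\langle s_\nu-k\rangle,\qquad\sum_\nu(\alpha_\nu-\beta_\nu-k)\equiv l\pmod d.
\end{equation*}
Such a monomial exists if and only if $l$ lies in the stated sumset. In that case, the polynomial vanishes only on a null set.
\end{proof}

\begin{examples}\label{ex:windows}
The following hold for almost all values of the parameters $w,w_1,w_2$.
\begin{enumerate}[label=\alph*)]
\item\label{it:rect} If $1\leq s<\frac d2-1$, then $g=\gamma^{s,w}$ does phase retrieval, and the zero set of $V_gg$ is
\begin{equation*}
\{-s,\dots,s\}\times\{s+1,\dots,d-s-1\}.
\end{equation*}
For every $d\geq5$, a suitable $s$ gives at least $\frac{d^2}4-1$ zeros.
\item If $\frac{d-2}3\leq m\leq\frac d2-1$, then $g=\gamma^{2m+1,w_1}\gamma^{d-m-1,w_2}$ satisfies $\supp(V_gg)=\Omega_m$.
\end{enumerate}
\end{examples}

\begin{proof}
By symmetry, it is enough to consider $0\leq k\leq\frac d2$.

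a) We have $I_s(k)=\{-s,\dots,s\}$ for $k\leq s$ and $I_s(k)=\{-s-d,\dots,s\}=\Z_d$ for $k>s$. This gives the zero set. The support contains $d-2s-1$ consecutive vertical lines and $2s+1$ consecutive horizontal lines. Since
\begin{equation*}
(d-2s)(2s+2)-2d=2s(d-2s-2)>0,
\end{equation*}
it detects rank two by Lemma \ref{lm:foot}. The number of zeros is $\frac{d^2}4-(2s+1-\frac d2)^2$, and for $d\geq5$ we may take $2s+1$ to be an odd integer nearest to $\frac d2$.

b) The numbers $s_1=2m+1$ and $s_2=d-m-1$ satisfy $\frac d2\leq s_2\leq s_1<d$. For $k\leq m$, we have $I_{s_2}(k)=\{-s_2,\dots,s_2\}=\Z_d$. For $k>m$, we have $I_{s_\nu}(k)=\{-s_\nu,\dots,s_\nu-d\}$ for $\nu=1,2$. As $s_1+s_2=d+m$, the sum of these two intervals is $\{-m,\dots,m\}$.
\end{proof}

The rest of the section shows that, in prime dimensions, the count in part \ref{it:rect} cannot be improved by more than a factor of two. We need an algebraic lemma. As before, $\K=\overline\F_p$.

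\begin{lemma}\label{lm:weights}
Let $F\neq0$ be a polynomial in two variables over $\K$ of total degree $n<p$. Let $D$ be the dimension of the space spanned by $F$ and its partial derivatives of all orders. Then there are linear coordinates $(x,y)$ over $\K$ such that every monomial $x^\alpha y^\beta$ of $F$ satisfies $\alpha+2\beta\leq D$.
\end{lemma}

\begin{proof}
We may assume $n\geq1$. Let $E_i$ be spanned by the derivatives of order at least $i$, and put $h_i:=\dim(E_i/E_{i+1})$. For $i\leq n$, the largest degree in $E_i$ is $n-i$. So $h_i\geq1$ for these $i$, and $h_0=h_n=1$. Let $j\geq1$ be minimal with $h_j=1$. Then
\begin{equation*}
D\geq1+2(j-1)+(n-j+1)=n+j.
\end{equation*}
Since $j<p$, the $j$-th powers of linear forms span all forms of degree $j$. Thus $E_j=\K\partial^jF+E_{j+1}$ for some directional derivative $\partial$. If $\partial'$ is the derivative in an independent direction, then
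\begin{equation*}
\partial'\partial^jF=\partial(\partial'\partial^{j-1}F)\in\K\partial^{j+1}F+E_{j+2}.
\end{equation*}
So for some $c\in\K$, the operator $\xi:=\partial'-c\partial$ maps $E_j$ into $E_{j+2}$. Differentiating further, we get $\xi E_i\subseteq E_{i+2}$ for all $i\geq j$.

Choose coordinates with $\partial_y=\xi$, and let $x^\alpha y^\beta$ occur in $F$. If $\beta\leq j$, then $\alpha+2\beta\leq n+j$. If $\beta>j$, then $0\neq\partial_x^\alpha\xi^\beta F\in E_{\alpha+2\beta-j}$, which again forces $\alpha+2\beta\leq n+j$.
\end{proof}

The support of a nonzero STFT has at least $d$ points \cite{KPR}, and in the case of equality it is a coset of a subgroup \cite{Nic}. For prime $d$, the next theorem shows that a linear structure persists up to size $d^2/2$. A \emph{line} is now any affine line in $\F_p^2$.

\begin{theorem}\label{thm:line}
Let $d=p$ be prime and $f,g\in\C^p$. If $V_gf$ has more than $p^2/2$ zeros, then it vanishes on a line.
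\end{theorem}

\begin{proof}
Assume that $\eta:=V_gf$ vanishes on no line. Rescale $f$ so that $\eta$ has values in $\mathcal O$ and nonzero reduction. Represent this reduction by a polynomial $F(k,l)$ of degree less than $p$ in each variable. We will only use that the matrix $\mathcal M:=\mathcal M_{fg^*}$ from Lemma \ref{lm:hankel} has rank at most $p$ and that its entries are $p$-th roots of unity times $\eta(\lambda+\mu)$. These properties are preserved by linear changes of coordinates over $\F_p$.

The rows of $\mathcal M$ reduce to the translates of $F$, so these span a space $E$ of dimension at most $p$. By Taylor's formula and the invertibility of Vandermonde matrices, $E$ is also spanned by $F$ and its derivatives. Differentiating along a monomial of top degree shows that $E$ contains polynomials of all degrees from $0$ to $\deg F$. Hence $\deg F<p$. By Lemma \ref{lm:weights}, there are coordinates $(x,y)$ such that
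\begin{equation}\label{eq:weights}
\alpha+2\beta\leq p\qquad\text{for every monomial }x^\alpha y^\beta\text{ of }F.
\end{equation}
This remains true if we rescale $x$, or if we replace $y$ by any linear form independent of $x$.

\emph{Case 1: $x$ is not proportional to a form with coefficients in $\F_p$.} We may take $x=l+\theta k$ with $\theta\notin\F_p$, and $y=k$. On $\F_p^2$, the form $x$ is injective and satisfies $x^p-x=(\theta^p-\theta)y$. Substitute $y=(x^p-x)/(\theta^p-\theta)$ in $F$. The monomial $x^\alpha y^\beta$ becomes a polynomial in $x$ of degree $\alpha+p\beta$. These degrees are distinct because $\alpha<p$, and they are at most $p^2/2$ by \eqref{eq:weights}. We obtain a nonzero polynomial of degree at most $p^2/2$, and distinct zeros of $\eta$ give distinct roots of it. So $\eta$ has at most $p^2/2$ zeros.

\emph{Case 2: $x$ is proportional to such a form.} After a change of coordinates over $\F_p$, we have $x=k$ and $y=l$. For each $k$, the number $e_k:=\min_lv(\eta(k,l))$ is finite. Choose $\tau_k$ with $v(\tau_k)=e_k$. The reduction of $\eta(k,\cdot)/\tau_k$ is given by a nonzero polynomial $F_k(l)$ of degree $\delta_k<p$, and $\eta(k,\cdot)$ has at most $\delta_k$ zeros. It remains to prove $\sum_k\delta_k\leq p^2/2$.

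Let $\kappa\geq1$ be the number of $k$ with $e_k=0$. Write $F=G(k)l^\beta+(\text{lower powers of }l)$ with $G\neq0$. Since $G(k)=0$ whenever $e_k>0$, we have $\deg G\geq p-\kappa$. Now \eqref{eq:weights} gives $\beta\leq\kappa/2$, and so
\begin{equation}\label{eq:top}
\delta_k\leq\kappa/2\qquad\text{if }e_k=0.
\end{equation}

Next, fix $k_0$ with $e_{k_0}>0$ and put $B:=\{k\mid e_k\geq e_{k_0}\}$. Keep only the columns of $\mathcal M$ indexed by $B\times\F_p$, and append copies of the rows $\lambda\in\{0\}\times\F_p$ divided by $\tau_{k_0}$. The new matrix has entries in $\mathcal O$ and rank at most $p$. The rows of its reduction span a space $R$ of functions on $B\times\F_p$ with $\dim R\leq p$.

Consider the map that restricts elements of $R$ to the line $\{k_0\}\times\F_p$. Because of the appended rows, its image contains all translates of $F_{k_0}$, and hence has dimension at least $\delta_{k_0}+1$. On the other hand, $E$ contains $\partial_l^\beta F=\beta!\,G$ and its derivatives, and therefore all polynomials in $k$ of degree at most $p-\kappa$. As $|B|\leq p-\kappa$, the space $R$ contains every function of $k\in B$ alone. So the kernel of the restriction has dimension at least $|B|-1$. Together, these bounds give
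\begin{equation}\label{eq:lower}
\delta_{k_0}\leq p-|B|=|\{k\mid e_k<e_{k_0}\}|.
\end{equation}
Ordering the $k$ by increasing $e_k$, we conclude from \eqref{eq:top} and \eqref{eq:lower} that
\begin{equation*}
\sum_k\delta_k\leq\frac{\kappa^2}2+\sum_{i=\kappa}^{p-1}i=\frac{p^2-p+\kappa}2\leq\frac{p^2}2.\qedhere
\end{equation*}
\end{proof}

The constant $\frac12$ in Theorem \ref{thm:line} is optimal. Let $0<|w|<1$ and $c^p(1-w^p)=1$, and put $f_j:=c^j\prod_{i=1}^j(1-w\zeta^i)$ and $g:=1/\overline f$. Then $f_{j+k}\overline{g_j}=c^k\prod_{i=1}^k(1-w\zeta^{i+j})$, and the $q$-binomial theorem gives $\supp(V_gf)=\{(k,l)\mid0\leq l\leq k<p\}$. This set misses $p(p-1)/2$ points. It meets every line, because it contains a vertical and a horizontal one.

\begin{corollary}\label{cor:zeros}
Let $d\geq5$ be prime.
\begin{enumerate}[label=\alph*)]
\item Among the windows that fail to do phase retrieval, the least number of zeros of $V_gg$ is $d-1$.
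\item Among the windows that do phase retrieval, the largest number of zeros of $V_gg$ is at least $\frac{d^2-1}4$ and at most $\frac{d^2-1}2$.
\end{enumerate}
\end{corollary}

\begin{proof}
a) The complement of at most $d-2$ points satisfies the hypothesis of Theorem \ref{thm:rank} with $r=2$. For Alltop's window $g_j=\zeta^{j^3}$ \cite{All}, the values $V_gg(k,l)$ with $k\neq0$ are nonzero Gauss sums, so the zeros are the $d-1$ points $(0,l)$ with $l\neq0$. This window does not distinguish between the standard basis vectors.

b) The lower bound is Example \ref{ex:windows} \ref{it:rect} with $2s+1\in\{\frac{d-1}2,\frac{d+1}2\}$. Now let $g\neq0$ be such that $V_gg$ has more than $d^2/2$ zeros. By Theorem \ref{thm:line} and symmetry, $V_gg$ vanishes on $\pm\lambda_0+L$ for some $\lambda_0$ and some $L=\Z_d\nu$ with $\nu\neq0$. We have $\lambda_0\notin L$ since $V_gg(0)\neq0$.

Let $u$ be an eigenvector of $\pi(\nu)$. For $\lambda\notin L$, the vector $\pi(\lambda)u$ is an eigenvector with a different eigenvalue, so $V_uu$ is supported in $L$. In particular, $h:=\pi(\lambda_0)u$ is orthogonal to $u$. The ambiguity functions of the linearly independent signals $u\pm h$ differ by $2(V_uh+V_hu)$, which is supported in $\pm\lambda_0+L$. Hence $g$ does not do phase retrieval.
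\end{proof}

\section{Conclusion and outlook}

In prime dimensions, the sampling problem and the window problem have answers of different orders. The least size of a symmetric uniqueness set is $4d-O(\log d)$ (Theorem \ref{thm:count}), so that only $4d-4$ entries of $V_gg$ have to be checked in order to certify phase retrieval. Yet the ambiguity function of every window that does phase retrieval is nonzero on more than half of the plane (Corollary \ref{cor:zeros}). We do not know where between $\frac14$ and $\frac12$ the largest possible proportion of zeros lies.\\

Two questions remain for composite dimensions. Theorem \ref{thm:width} does not determine $m(d)$ for all $d$, and its lower bound may always be the true value. Likewise, Theorem \ref{thm:count} does not decide whether $N(d)=O(d)$ holds uniformly, for instance along the powers of two.\\

Finally, the proof of Theorem \ref{thm:rank} is $p$-adic and gives neither a stability constant nor a reconstruction algorithm. It would be useful to know how the stability of the problem depends on the width of the cross.

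\end{document}
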